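# What Annealing Buys: Tight Regret Bounds for FedRSPO+ Schedules with Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRSPO+ trains a shared cost predictor by averaging local gradient steps on a smoothed SPO+ loss, whose smoothing level $\lambda$ may be annealed. Its analysis suggests a tradeoff between smoothing bias and client heterogeneity, but gives no lower bound. We determine, up to absolute constants and separately for every schedule, the worst-case decision regret of the best of its $R$ global models. We assume bounded, noiseless linear costs, a shared feature distribution, and full-batch steps of size at most $\lambda/4$. Feasible sets are within Hausdorff distance $\delta$, and cost maps are within $c_d\le R^{-1/2}$. With $E$ local steps per round, the optimal regret has order
$$(ER)^{-1/2}+\min\big\{R^{-1/2},\ (\delta/R)^{1/3}+c_d^{1/2}R^{-1/4}\big\}.$$
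A constant $\lambda$ attains this rate, so annealing cannot improve it. Annealing does help when the schedule must be fixed without knowing $\delta$ and $c_d$. A constant $\lambda$ then loses a factor $\Omega(E^{1/6})$, while the best annealed schedule loses $\Theta((\log E)^{1/3})$, provided $R\gtrsim\log E$. The lower bounds come from two mirror-image polytopes on which the clients disagree as much as possible at all relevant smoothing levels at once.

## 1 Introduction

Decision-focused learning (DFL) judges a cost predictor by the decisions it induces. The SPO+ loss [3] does this by comparing predictions against an optimal solution of a linear program (LP). That solution is discontinuous in the data, so nearly identical clients can have very different losses [2].

Ziliaskopoulos, Vinel and Wang [1] address this with RSPO+, which uses a quadratically regularized solution, and FedRSPO+, which anneals the regularization together with the step size. They bound the cross-client loss discrepancy and arrive at the informal tradeoff
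$$\text{error}(\lambda)\lesssim\lambda+c_d/\lambda+\sqrt{\delta/\lambda}.$$
Their convergence theorem does not depend on $\delta$ or $c_d$. Their regret bound covers the LP decision only under exact regularization. It is therefore not known whether the tradeoff governs the decisions of the trained model, or whether some schedule escapes it.

We answer both questions for the federated phase of the algorithm. Unless stated otherwise, our results assume noiseless linear costs, shared features, full-batch steps of size at most $\lambda/4$, and $c_d\le R^{-1/2}$.

- **A formula for every schedule.** Theorem 1 gives the worst-case LP regret of the best global model, up to absolute constants, as an explicit function of the schedule.
- **The limit of smoothing.** The tradeoff above becomes tight once its heterogeneity terms are capped at one and divided by $\sqrt R$, and an optimization term is added. A single two-client instance prevents every common schedule from beating the best constant one, even if the schedule depends on the data (Corollary 1).
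- **The value of annealing.** For schedules fixed without knowing the heterogeneity, annealing reduces a polynomial loss to $\Theta((\log E)^{1/3})$ when $R\gtrsim\log E$ (Theorem 2).

Proposition 2 extends the optimal upper bound to arbitrary bounded costs and stochastic gradients, with the optimal surrogate risk as an additive term.

## 2 Related Work

**Decision-Focused Learning and Smoothing.** The closest work is [1]. We use its loss, its smoothness bounds and its projection inequality. Its predecessor [2] shows that the SPO+ discrepancy need not vanish as clients become identical, which concerns loss values rather than training. Quadratic smoothing of LP layers appears in [4], and RSPO+ has the form of a Fenchel–Young loss [5]. McDonald, Hall and Mann [6] observed that averaging locally correct structured perceptrons can give an incorrect one.

**Federated Learning under Heterogeneity.** For $H$-smooth losses whose gradients differ by at most $\zeta$, the Local SGD bound of [7] has a heterogeneity term $(H\zeta^2/R^2)^{1/3}$. For RSPO+ with $c_d=0$, balancing this against the bias gives $(\delta/R^2)^{1/5}$. Our $(\delta/R)^{1/3}$ is smaller whenever $0<\delta<R^{-1/2}$.

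Lower bounds for Local SGD with a fixed loss and constant step size appear in [7–10]. Oracle complexity under interpolation is studied in [11]. Our instance borrows the idea that averaging is slow when the clients' solution sets are nearly parallel. This idea is classical for projection methods [12] and is used in [9, 10]. Our potential argument is the usual Fejér argument [12].

Those results do not cover the present question. Here the algorithm changes both the loss and its heterogeneity through $\lambda$, and performance is measured by the nonconvex LP regret.

## 3 Method

Norms are Euclidean for vectors and Frobenius for matrices. We write $\Pi_S$ for projection onto $S$ and $d_H$ for Hausdorff distance. There are $N$ clients, and the predictor is $\hat c=\Theta x$. Proofs are in the Appendix.

**Assumption 1 (Feasible sets).** The sets $S_i$ are nonempty, compact, convex subsets of the unit ball, and $d_H(S_i,S_j)\le\delta$.

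**Assumption 2 (Shared features).** There is a joint law of $(x,c_1,\dots,c_N)$ with $\|x\|\le1$, $\|c_i\|\le1$ and $\|c_i-c_j\|\le c_d$. The data of client $i$ have the law of $(x,c_i)$.

**Assumption 3 (Linear costs).** We have $c_i=\Theta_i^\star x$, where $\|\Theta_i^\star\|\le1$ and $\|\Theta_i^\star-\Theta_j^\star\|\le c_d$.

### 3.1 RSPO+

We call $w^\star=\Pi_S(-c/\lambda)$ the *anchor*. The RSPO+ loss and its gradient are
$$\ell_S^\lambda(c,\hat c)=\max_{w\in S}\Big\{\langle c-2\hat c,\,w-w^\star\rangle-\tfrac\lambda2\big(\|w\|^2-\|w^\star\|^2\big)\Big\},\tag{1}$$
$$\nabla_{\hat c}\,\ell_S^\lambda(c,\hat c)=-2\big(\Pi_S((c-2\hat c)/\lambda)-w^\star\big).\tag{2}$$
As a function of $\hat c$, the loss is nonnegative, convex, $4$-Lipschitz and $4/\lambda$-smooth, and it vanishes at $\hat c=c$ [1, Propositions 2–3, Corollary 1].

Let $F_i^\lambda(\Theta)=\mathbb E\,\ell_{S_i}^\lambda(c_i,\Theta x)$ and $F^\lambda=\frac1N\sum_iF_i^\lambda$. We evaluate the unregularized decision:
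$$\operatorname{Reg}(\Theta)=\frac1N\sum_i\mathbb E\Big[c_i^T\hat w_i-\min_{w\in S_i}c_i^Tw\Big],\qquad \hat w_i\in\arg\min_{w\in S_i}(\Theta x)^Tw .$$
All results hold for every measurable tie-breaking rule. Define the heterogeneity at level $\lambda$ by
$$\zeta(\lambda)=\min\big\{1,\ c_d/\lambda+\sqrt{\delta/\lambda}\big\}.$$

**Proposition 1 (LP regret and averaging).** *Under Assumptions 1–2, $\operatorname{Reg}(\Theta)\le F^\lambda(\Theta)+\lambda$ for all $\Theta$ and $\lambda>0$. If $\lambda\le1$ and $\Theta^{(1)},\dots,\Theta^{(N)},\Psi$ have norm at most $4$, then*
$$F^\lambda\Big(\frac1N\sum_i\Theta^{(i)}\Big)\le\frac1N\sum_i\Big[F_i^\lambda(\Theta^{(i)})+13\,\zeta(\lambda)\,\|\Theta^{(i)}-\Psi\|\Big].\tag{3}$$

The first inequality needs no exact-regularization condition.

### 3.2 FedRSPO+

A *schedule* is a sequence $(\lambda_r,\eta_r)_{r=1}^R$, common to all clients, with $0<\eta_r\le\lambda_r/4$. It need not be monotone. This covers the co-annealing rule $\eta=\alpha\lambda/4$ of [1] for $\alpha\le1$.

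Training starts at $\Theta_0=0$. In round $r$, client $i$ takes $E$ full-batch gradient steps of size $\eta_r$ on $F_i^{\lambda_r}$, moving from $\Theta_{r-1}$ to $\Theta_r^{(i)}$. The server sets $\Theta_r=\frac1N\sum_i\Theta_r^{(i)}$.

Put $T=ER$ and $\tau_r=E\eta_r$. With the convention $1/0=\infty$, define
$$\boxed{\,P(\varepsilon)=\sum_{r:\ \lambda_r\le\varepsilon}\min\Big\{\tau_r\,\varepsilon,\ \frac{\varepsilon^2}{\zeta(\lambda_r)^2}\Big\},\qquad \varepsilon^\star=\min\big\{1,\ \inf\{\varepsilon>0:P(\varepsilon)\ge1\}\big\}.}$$

**Theorem 1 (Worst-case regret of a schedule).** *Let $Rc_d^2\le1$. For every schedule,*
$$2^{-24}\,\varepsilon^\star\ \le\ \sup\ \min_{1\le r\le R}\operatorname{Reg}(\Theta_r)\ \le\ 28\,\varepsilon^\star .$$
*The supremum is over all federations, of any size and dimension, that satisfy Assumptions 1–3.*

Thus $P(\varepsilon)$ measures worst-case progress toward regret $\varepsilon$. A round with $\lambda_r>\varepsilon$ contributes nothing. Any other round is limited either by its local training time or by disagreement between clients.

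**Annealing Schedule.** Define
$$\rho=\max\Big\{T^{-1/2},\ \min\big\{R^{-1/2},\ \max\{(\delta/R)^{1/3},\,c_d^{1/2}R^{-1/4}\}\big\}\Big\}.$$
This is the order of $\min_\lambda\{\lambda+1/(\lambda T)+\zeta(\lambda)/\sqrt R\}$.

**Corollary 1 (Optimal rate).** *Let $Rc_d^2\le1$. Every schedule has $\varepsilon^\star\ge\rho$, and the constant schedule $\lambda_r=\rho$, $\eta_r=\rho/4$ has $\varepsilon^\star\le4\rho$. Moreover, one federation satisfying Assumptions 1–3 has $\min_{r\ge1}\operatorname{Reg}(\Theta_r)\ge2^{-25}\rho$ under all schedules simultaneously.*

The last statement also applies to data-dependent calibration and freezing rules that give the clients a common schedule.

**Corollary 2 (Light smoothing and fast annealing).**

1. *If $\lambda_r\le\max\{\delta,c_d\}$ for all $r$, then $\varepsilon^\star\ge R^{-1/2}$ for every $E$.*
2. *If $\lambda_r=\lambda_0/(1+\kappa r)$ with $\kappa>0$, as in [1] without freezing, then $\varepsilon^\star\ge\min\{1,\ 4\kappa/(E\lambda_0\ln(1+\kappa R))\}$.*

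Near the SPO+ limit, arbitrarily small heterogeneity therefore forces the rate $R^{-1/2}$. By Corollary 1, proper smoothing improves on this exactly when $E\gg1$ and $\delta+c_d\ll R^{-1/2}$.

**Calibration of $\lambda$ and $\eta$.** The optimal constant schedule depends on $\delta$ and $c_d$, which the clients may not know. For a fixed schedule, define
$$\Lambda=\sup\big\{\varepsilon^\star/\rho:\ \delta\ge0,\ 0\le c_d\le R^{-1/2}\big\}.$$
By Theorem 1 and Corollary 1, this is, up to constants, the largest factor it loses against a schedule tuned to the heterogeneity.

**Theorem 2 (Unknown heterogeneity).** *Let $E\ge2$.*

1. *Every schedule with constant $\lambda_r$ has $\Lambda\ge E^{1/6}$.*
2. *Every schedule has $\Lambda\ge\frac12(\ln E)^{1/3}$.*
3. *Let $J=1+\lfloor\log_2\sqrt E\rfloor$ and $R\ge2J$. Spend $\lfloor R/(2J)\rfloor$ rounds at each level $\lambda=2^jT^{-1/2}$, for $j=J-1,\dots,0$. Then freeze at $\lambda=T^{-1/2}$. Use $\eta_r=\lambda_r/4$ throughout. This schedule has $\Lambda\le64J^{1/3}$.*

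## 4 Hard Instance

**Theorem 3 (One instance for all slow schedules).** *For every $\varepsilon\in(0,1]$ and $\delta,c_d\ge0$, there is a two-client federation satisfying Assumptions 1–3, with polyhedral feasible sets and one data point per client, with the following property. Take any schedule with $Rc_d^2\le1$ and $P(\varepsilon)\le1$. After every local step, the average of the two local models has regret at least $2^{-24}\varepsilon$. So does every convex combination of these averages.*

The two clients are labeled $+$ and $-$. Suppose first that $\delta+c_d>0$. Set
$$h=2^{-23}\varepsilon,\qquad \delta_0=\tfrac14\min\{\delta,h\},\qquad \gamma=\tfrac14\min\{c_d,h\},$$
$$s_k=2^{-11-k},\qquad \mu_k=2^{-9}\Big(\frac{\delta_0}{s_k^2}+\frac{\gamma}{s_k}\Big),\qquad z_k=\sum_{j=0}^{k-1}\mu_js_{j+1}.$$
Note that $\mu_k\ge4\gamma$ and $2\mu_k\le\mu_{k+1}\le4\mu_k$. Let $K$ be the least $k\ge0$ with $\mu_k\ge h$. Then $z_k\le hs_0$ for $k\le K$.

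**Feasible sets.** Use coordinates $(a,y,z)\in\mathbb R\times\mathbb R^{K+2}\times\mathbb R$. Let $e_*,e_0,\dots,e_K$ be an orthonormal basis of the $y$-space, and put $f_k=e_*+e_k$. Let $Q_+$ be the convex hull of two *ridge* points
$$o=(\tfrac14,0,h),\qquad o'=(\tfrac34,0,h),$$
and the *floor* points
$$g_k^+=(\tfrac12+s_k,\ s_kf_k,\ z_k),\qquad g_k^-=(\tfrac12+s_k,\ -s_kf_k,\ z_k+\delta_0),\qquad 0\le k\le K.$$
All floor points have height $z\in[0,h/2]$. Add one more coordinate $b$ and define
$$S_+=\{(a,y,z,b):(a,y,z)\in Q_+,\ |b-z|\le\tfrac14\},\qquad c_+=(0,\,-\gamma e_*,\,\tfrac34,\,-\tfrac14).$$

**Client heterogeneity.** Obtain $S_-$ and $c_-$ by the reflection $y\mapsto-y$. The only feature is $x=1$, so the model is a vector $\theta$ and $\Theta_\pm^\star=c_\pm$.

Both sets and both costs lie in the unit ball. Reflection maps each floor point to within $\delta_0$, in height only, of another floor point. Hence $d_H(S_+,S_-)\le\sqrt2\,\delta_0\le\delta$. Also $\|c_+-c_-\|=2\gamma\le c_d$. The dimension is $K+5=O(\log(2+1/(\delta+c_d)))$.

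If $\delta=c_d=0$, omit $y$ and use the single floor point $(a,z)=(\frac12,0)$.

**Why training is slow.** The coordinate $b$ is learned quickly and makes the costly ridge look attractive. Correcting this requires $\theta_z$ to grow by a constant. A client can instead make its own anchor look best by a small change in $\theta_y$, and the two clients' changes cancel at the server. As $\lambda$ decreases, the anchors pass to wider floor levels, so ever smaller changes suffice. The next lemma makes this precise.

**Lemma 1 (Anchors at every scale).** *For $\lambda>0$, let $w^\star=(a^\star,y^\star,z^\star,b^\star)$ be the anchor of client $+$.*

1. *We have $b^\star=\min\{1/(4\lambda),\,z^\star+\frac14\}$. If $\lambda>32h$, then $z^\star=h$.*
2. *If $\delta+c_d>0$, there is a vector $n$ with $\|n\|\le2^{17}h/\zeta(\lambda)$ such that $w^\star$ maximizes $z+\langle n,y\rangle$ over $S_+$.*

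## 5 Conclusions

Under Assumptions 1–3 and $Rc_d^2\le1$, one sum over rounds determines the worst-case regret of the best FedRSPO+ global model. Smoothing can lower that regret from order $R^{-1/2}$ to order $\rho$, and no schedule lowers it further. The worst-case benefit of annealing is adaptation to unknown heterogeneity, for which geometric decay followed by freezing is optimal up to constants.

**Limitations.** The lower bounds concern averaged models under a common schedule. They do not cover personalized models, control variates, server momentum, Adam, or gradient steps longer than $\lambda/4$. Theorem 1 bounds the best global model, which need not be the last. Selecting it requires each client to report its regret once per round. The constants are not optimized, and we make no empirical claims.

# Appendix

## A Additional Results

### A.1 Noisy costs and stochastic gradients

**Proposition 2.** *Suppose only Assumptions 1–2 hold. Fix $\lambda\le1$ and $\eta\le\lambda/4$. Let each local step use one fresh sample, followed by projection onto $\{\|\Theta\|\le4\}$. Let $\hat\Theta$ be the mean of the $NT$ points at which gradients are evaluated, and put $G=13\zeta(\lambda)$. Then*
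$$\mathbb E\operatorname{Reg}(\hat\Theta)\le\min_{\|\Theta\|\le1}F^\lambda(\Theta)+\lambda+\frac1{2\eta T}+10\eta+3\eta EG^2 .$$
*For $\lambda=\rho$ and $\eta=1/(4\rho T)$, the terms after the minimum sum to $O(\rho)$.*

*Proof.* Let $\Theta^\circ$ attain the minimum. By convexity and the gradient bound, a step $\Theta\to\Theta^+$ of client $i$ satisfies
$$2\eta\,\mathbb E[F_i^\lambda(\Theta)-F_i^\lambda(\Theta^\circ)]\le\mathbb E\|\Theta-\Theta^\circ\|^2-\mathbb E\|\Theta^+-\Theta^\circ\|^2+16\eta^2.$$
Averaging does not increase the mean squared distance to $\Theta^\circ$. So the expected local loss, averaged over clients and steps, is at most $F^\lambda(\Theta^\circ)+1/(2\eta T)+8\eta$.

Within a round, let $\Psi_k$ be the $k$th iterate of projected gradient descent on $F^\lambda$ from the same starting point. Let $D_k$ be the root-mean-square distance between $\Psi_k$ and the $k$th iterate of client $i$.

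The map $\Theta\mapsto\Theta-\eta\nabla F^\lambda(\Theta)$ is nonexpansive. The gradient noise has conditional mean zero and second moment at most $16$. By (4) below, $\|\nabla F_i^\lambda-\nabla F^\lambda\|\le G$. Hence
$$D_{k+1}^2\le(D_k+\eta G)^2+16\eta^2.$$
Induction gives $D_k\le\eta(Gk+4\sqrt k)$, so $GD_k\le3\eta EG^2+2\eta$ for $k\le E$.

Apply (3) at each step with $\Psi=\Psi_k$, then Jensen's inequality over steps, then the first part of Proposition 1. The final claim follows from $\rho^2T\ge1$ and $\zeta(\rho)\le2\rho\sqrt R$, which is shown in the proof of Corollary 1. ∎

## B Proofs and Derivations

### Proof of Proposition 1: LP Regret and Averaging

Let $\hat w$ minimize $\hat c^Tw$ over $S$. Taking $w=\hat w$ in (1) gives $\ell_S^\lambda(c,\hat c)\ge c^T(\hat w-w^\star)-\lambda/2$. The anchor minimizes $c^Tw+\frac\lambda2\|w\|^2$, so $c^Tw^\star\le\min_Sc^Tw+\lambda/2$. Together these give the first claim.

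For the second claim, we use [1, Lemma 4]. It states that compact convex sets in the unit ball at Hausdorff distance at most $\delta$ satisfy
$$\|\Pi_{S_i}(p)-\Pi_{S_j}(p)\|\le\sqrt{2\delta(\|p\|+1)}\quad\text{for all }p.$$
If $\|\Theta\|\le4$, the two points projected in (2) have norms at most $9/\lambda$ and $1/\lambda$. Replacing $c_i$ by $c_j$ moves each projection by at most $c_d/\lambda$. For $\lambda\le1$ this gives
$$\|\nabla F_i^\lambda(\Theta)-\nabla F_j^\lambda(\Theta)\|\le\min\Big\{8,\ \frac{4c_d}{\lambda}+2(\sqrt{20}+2)\sqrt{\frac\delta\lambda}\Big\}\le13\,\zeta(\lambda).\tag{4}$$
Thus $H_i=F^\lambda-F_i^\lambda$ is $13\zeta(\lambda)$-Lipschitz on the ball of radius $4$, and $\sum_iH_i=0$. By convexity, the left side of (3) is at most
$$\frac1N\sum_iF^\lambda(\Theta^{(i)})=\frac1N\sum_i\big[F_i^\lambda(\Theta^{(i)})+H_i(\Theta^{(i)})-H_i(\Psi)\big],$$
and (3) follows. ∎

### Proof of Theorem 1: Worst-case Regret of a Schedule

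Define the mean local loss and the spread at the end of round $r$:
$$A_r=\frac1N\sum_iF_i^{\lambda_r}(\Theta_r^{(i)}),\qquad \sigma_r^2=\frac1N\sum_i\|\Theta_r^{(i)}-\Theta_r\|^2.$$

**Lemma 2.** *Under Assumptions 1–3 and $Rc_d^2\le1$, we have $\sum_r(\sigma_r^2+4\tau_rA_r)\le4$. All local iterates have norm at most $4$.*

*Proof.* Put $f=F_i^{\lambda_r}$, so $f(\Theta_i^\star)=0$. For a step $\Theta\to\Theta^+$, smoothness and convexity give
$$f(\Theta^+)\le f(\Theta)-\tfrac{\eta_r}2\|\nabla f(\Theta)\|^2,\qquad f(\Theta)\le\langle\nabla f(\Theta),\Theta-\Theta_i^\star\rangle .$$
Hence the squared distance to $\Theta_i^\star$ drops by at least $2\eta_rf(\Theta^+)$. Since $f$ does not increase during the round,
$$\|\Theta_r^{(i)}-\Theta_i^\star\|^2\le\|\Theta_{r-1}-\Theta_i^\star\|^2-2\tau_rF_i^{\lambda_r}(\Theta_r^{(i)}).\tag{5}$$

Let $\bar\Theta^\star$ be the mean of the $\Theta_i^\star$. Put $V=\frac1N\sum_i\|\Theta_i^\star-\bar\Theta^\star\|^2\le c_d^2/2$ and $\Phi_r=\|\Theta_r-\bar\Theta^\star\|^2$. Average (5) over $i$. The right side becomes $\Phi_{r-1}+V-2\tau_rA_r$. The left side becomes
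$$\Phi_r+\frac1N\sum_i\|(\Theta_r^{(i)}-\Theta_r)-(\Theta_i^\star-\bar\Theta^\star)\|^2\ \ge\ \Phi_r+\tfrac12\sigma_r^2-V.$$
Therefore
$$\Phi_r+\tfrac12\sigma_r^2+2\tau_rA_r\le\Phi_{r-1}+c_d^2.$$
Summing, with $\Phi_0\le1$, gives the first claim and $\Phi_r\le2$. Every iterate of client $i$ is thus within $\sqrt2+c_d\le3$ of $\Theta_i^\star$. ∎

**Upper bound.** Regret is always at most $2$, so assume $\varepsilon:=\varepsilon^\star<1$. The function $P$ is nondecreasing and right-continuous, so $P(\varepsilon)\ge1$.

Suppose that every round with $\lambda_r\le\varepsilon$ has $A_r>\varepsilon$ or $\zeta(\lambda_r)\sigma_r>2\varepsilon$. Then $\sum_r(\sigma_r^2+4\tau_rA_r)>4P(\varepsilon)\ge4$, contradicting Lemma 2. So some round has $\lambda_r\le\varepsilon$, $A_r\le\varepsilon$ and $\zeta(\lambda_r)\sigma_r\le2\varepsilon$. For that round, Proposition 1 with $\Psi=\Theta_r$ gives
$$\operatorname{Reg}(\Theta_r)\le\lambda_r+A_r+13\zeta(\lambda_r)\sigma_r\le28\varepsilon .$$

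**Lower bound.** Apply Theorem 3, proved below, to each $\varepsilon<\varepsilon^\star$. ∎

### Proof of Lemma 1: Anchors at Every Scale

Given the other coordinates, $b^\star$ is the point of $[z^\star-\frac14,z^\star+\frac14]$ nearest to $1/(4\lambda)$. This gives the formula for $b^\star$, and $0<\lambda b^\star\le\frac14$.

The anchor minimizes $\langle c_++\lambda w^\star,\cdot\rangle$ over $S_+$. Holding $b-z$ fixed, it follows that $(a^\star,y^\star,z^\star)$ minimizes over $Q_+$ the linear function
$$\phi(a,y,z)=\lambda a^\star a+\langle\lambda y^\star-\gamma e_*,\,y\rangle+\nu z,\qquad \nu=\tfrac12+\lambda b^\star+\lambda z^\star\in[\tfrac12,\tfrac34+\lambda h].$$
Call a ridge or floor point *active* if it minimizes $\phi$. Then $(a^\star,y^\star,z^\star)$ is a convex combination of active points.

We have $a^\star\in[\frac14,\frac34]$ and $\|y^\star\|_\infty\le s_0$. Put $q_k=\lambda\langle y^\star,f_k\rangle-\gamma$. The $y$-term of $\phi(g_k^\pm)$ is then $\pm s_kq_k$.

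**Step 1: Large $\lambda$.** Every floor point $g$ satisfies
$$\phi(g)-\phi(o)\ge\frac\lambda{16}-s_0(2\lambda s_0+\gamma)-\Big(\frac34+\lambda h\Big)h\ge\frac\lambda{32}-h .$$
If $\lambda>32h$, no floor point is active, so $z^\star=h$. The same estimate holds when $\delta=c_d=0$. This proves part 1.

If no floor point is active, part 2 holds with $n=0$. So assume that some floor point is active. Then $\lambda\le32h$ and $\nu\in[\frac12,1]$.

**Step 2: Active levels have $\mu_k$ comparable to $\lambda$.** For $k<K$,
$$\frac{\phi(g_k^\pm)-\phi(g_{k+1}^\pm)}{s_{k+1}}=\lambda a^\star\pm(2q_k-q_{k+1})-\nu\mu_k .$$
Here $|2q_k-q_{k+1}|\le6\lambda s_0+\gamma\le\lambda/8+\mu_k/4$. So the right side lies in
$$\big[\tfrac18\lambda-\tfrac54\mu_k,\ \ \lambda-\tfrac14\mu_k\big].$$

Suppose a point of level $k$ is active. If $k<K$, comparison with level $k+1$ gives $\lambda\le10\mu_k$. If $k=K$, then $\lambda\le32h\le32\mu_K$. If $k\ge1$, comparison with level $k-1$ gives $\lambda\ge\mu_{k-1}/4\ge\mu_k/16$. In summary,
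$$\lambda\le32\mu_k,\qquad\text{and}\qquad\lambda\ge\mu_k/16\ \text{ if }k\ge1.\tag{6}$$

**Step 3: No $g_k^-$ is active.** Let $j$ be the smallest active level. Then $\|y^\star\|_\infty\le s_j$, so $q_k\le2\lambda s_j-\gamma$. For $k\ge j$, (6) gives
$$4\lambda s_js_k\le128\mu_js_js_k\le\tfrac14(\delta_0+\gamma s_k).$$
Consequently,
$$\phi(g_k^-)-\phi(g_k^+)=\nu\delta_0-2s_kq_k\ge\tfrac12\delta_0+2\gamma s_k-4\lambda s_js_k>0 .$$

**Step 4: The supporting functional.** Let $l$ be the largest active level, and set
$$n=\sum_{k=0}^{l}\frac{h-z_k}{s_k}\,e_k .$$
The function $z+\langle n,y\rangle$ equals $h$ at $o$, $o'$ and $g_0^+,\dots,g_l^+$. It is at most $h/2$ at every other floor point. By Step 3, the anchor maximizes it. Summing a geometric series gives $\|n\|\le2h/s_l$.

It remains to show $\zeta(\lambda)\le2^{16}s_l$. If $l=0$, this follows from $\zeta\le1$. If $l\ge1$, then $K\ge1$, so $\mu_0=2^{13}\delta_0+4\gamma<h$. This forces $\delta_0=\delta/4$ and $\gamma=c_d/4$. Now (6) gives
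$$\lambda\ge2^{-15}\big(\delta/s_l^2+c_d/s_l\big).$$
Hence $c_d/\lambda\le2^{15}s_l$ and $\sqrt{\delta/\lambda}\le2^8s_l$, as required. ∎

### Proof of Theorem 3: One Instance for All Slow Schedules

By induction, the two local trajectories are mirror images. Averaging therefore sets $\theta_y$ to zero and leaves the other coordinates unchanged. We follow client $+$. At the end of round $r$, its model has $\|\theta_y\|=\sigma_r$. By (2), each step is
$$\theta\leftarrow\theta+2\eta_r(w-w^\star),\qquad w=\Pi_{S_+}\big((c_+-2\theta)/\lambda_r\big).\tag{7}$$

**Step 1: $\theta_z<1/8$ at all times.** If $\lambda_r>\varepsilon$, then $\lambda_r>32h$ and $z^\star=h$. So $\theta_z$ cannot increase during round $r$.

Split the other rounds into $I_1$, where $\tau_r\varepsilon\le\varepsilon^2/\zeta(\lambda_r)^2$, and the rest, $I_2$. If $\delta=c_d=0$, then $I_2$ is empty. Since $P(\varepsilon)\le1$,
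$$\sum_{r\in I_1}\tau_r\le\varepsilon^{-1},\qquad\sum_{r\in I_2}\zeta(\lambda_r)^{-2}\le\varepsilon^{-2}.$$
Heights in $S_+$ lie in $[0,h]$. By (7), the steps in rounds of $I_1$ raise $\theta_z$ by at most $2h/\varepsilon$ in total.

For $r\in I_2$, take $n$ from Lemma 1 at $\lambda_r$. By (7), the quantity $\theta_z+\langle n,\theta_y\rangle$ does not increase during the round. The round starts with $\theta_y=0$. So at any time in the round, $\theta_z$ has risen by at most $\|n\|\,\|\theta_y\|$.

By Cauchy–Schwarz and Lemma 2, the completed rounds of $I_2$ contribute at most
$$2^{17}h\sum_{r\in I_2}\frac{\sigma_r}{\zeta(\lambda_r)}\le2^{18}h/\varepsilon .$$
An unfinished round of $I_2$ contributes at most $4\|n\|\le2^{19}h/\varepsilon$. Altogether,
$$\theta_z\le(2+2^{18}+2^{19})\,h/\varepsilon<\tfrac18 .$$

**Step 2: $\theta_z+\theta_b<0$ after every step.** Let $u=-\frac14-2\theta_b$ be the $b$-coordinate of $c_+-2\theta$. In (7), $w_b$ is the point nearest to $u/\lambda_r$ in an interval containing zero. Hence $w_b\le\max\{0,u/\lambda_r\}$.

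A step replaces $u$ by $u-4\eta_r(w_b-b^\star)$. Since $4\eta_r\le\lambda_r$ and $b^\star>0$, once $u\ge0$ it stays nonnegative.

If currently $u\ge0$, then $\theta_b\le-\frac18$, and Step 1 gives the claim.

Otherwise every step so far began with $u<0$. Each such step changed $\theta_z+\theta_b$ by at most $2\eta_r(h-z^\star-b^\star)$. This is negative by Lemma 1: if $\lambda_r>32h$, then $z^\star=h$ and $b^\star>0$, and otherwise $b^\star\ge\frac14>h$. Since $\theta_z+\theta_b$ starts at zero, the claim follows.

**Step 3: Regret.** Every averaged model satisfies $\theta_y=0$ and $\theta_z+\theta_b<0$, and so does every convex combination of them. Write $b=z+t$. The predicted cost of a feasible point is
$$\theta_aa+(\theta_z+\theta_b)z+\theta_bt .$$
If $z<h$, replacing $(a,y,z)$ by the ridge point $(a,0,h)$, with $t$ fixed, strictly lowers this cost. So every LP decision lies over the ridge.

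The true cost for client $+$ is $-\gamma\langle e_*,y\rangle+z/2-t/4$. Replacing a ridge point by the floor point of height zero with $\langle e_*,y\rangle\ge0$, again with $t$ fixed, saves at least $h/2$. The same holds for client $-$ by reflection. Thus the regret is at least $h/2=2^{-24}\varepsilon$. ∎

### Proof of Corollaries 1 and 2

The function $\zeta$ is nonincreasing, and $\tau_r\le E\lambda_r/4$. So every schedule satisfies
$$P(\varepsilon)\le\min\{T\varepsilon^2/4,\ R\varepsilon^2/\zeta(\varepsilon)^2\}.$$
Thus $P(\varepsilon)\ge1$ requires $\varepsilon\ge T^{-1/2}$ and $\zeta(\varepsilon)\le\varepsilon\sqrt R$. The second condition implies either $\varepsilon\ge R^{-1/2}$, or both $\delta\le R\varepsilon^3$ and $c_d\le\varepsilon^2\sqrt R$. Hence $\varepsilon\ge\rho$, and so $\varepsilon^\star\ge\rho$. The instance of Theorem 3 with $\varepsilon=\rho/2$ works for all schedules.

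If $\rho<R^{-1/2}$, then $\delta\le R\rho^3$ and $c_d\le\rho^2\sqrt R$. Therefore
$$\zeta(\lambda)\le\rho\sqrt R\,\big(\rho/\lambda+\sqrt{\rho/\lambda}\big)\qquad\text{for all }\lambda>0.\tag{8}$$
In particular $\zeta(\rho)\le2\rho\sqrt R$. This last bound also holds when $\rho=R^{-1/2}$, because $\zeta\le1$. The constant schedule therefore has $P(4\rho)\ge\min\{T\rho^2,4\}\ge1$. This proves Corollary 1.

For Corollary 2, the first case has $\zeta(\lambda_r)=1$, so $P(\varepsilon)\le R\varepsilon^2$. In the second case,
$$P(\varepsilon)\le\varepsilon\sum_r\tau_r\le\frac{\varepsilon E\lambda_0}{4\kappa}\ln(1+\kappa R).\qquad∎$$

### Proof of Theorem 2: Unknown Heterogeneity

**Part 1.** Put $\bar\lambda=E^{-1/3}R^{-1/2}$. If $\lambda\ge\bar\lambda$, take $\delta=c_d=0$. Then $\varepsilon^\star\ge\bar\lambda$ and $\rho=T^{-1/2}$.

If $\lambda<\bar\lambda$, take $\delta=0$ and $c_d=\bar\lambda$. Then $\varepsilon^\star\ge R^{-1/2}$ by Corollary 2, and $\rho=E^{-1/6}R^{-1/2}$. In both cases $\varepsilon^\star/\rho\ge E^{1/6}$.

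**Part 2.** By Corollary 1, $\Lambda\ge1$. For $t\in I=[T^{-1/2},\,R^{-1/2}/(2\Lambda)]$, take $c_d=0$ and $\delta=Rt^3$. Then $\rho=t$ and $\varepsilon^\star\le\Lambda t<1$, so $P(\Lambda t)\ge1$. Using $\zeta(\lambda)^{-2}\le1+\lambda/\delta$, we obtain
$$1\le R\Lambda^2t^2+\frac{\Lambda^2}{Rt}\sum_{r:\,\lambda_r\le\Lambda t}\lambda_r .$$
The first term on the right is at most $\frac14$. Integrating over $I$ against $dt/t$ gives
$$\frac34\ln\frac{\sqrt E}{2\Lambda}\le\frac{\Lambda^2}R\sum_r\lambda_r\int_{\lambda_r/\Lambda}^\infty\frac{dt}{t^2}=\Lambda^3 .$$
This inequality is trivial if $I$ is empty. Since $\ln(2\Lambda)\le\Lambda\le\Lambda^3$, it follows that $\Lambda^3\ge\frac3{16}\ln E\ge\frac18\ln E$.

**Part 3.** Each level receives at least $R/(4J)$ rounds, and at least $R/2$ rounds are frozen. Each frozen round contributes at least $\min\{2\sqrt E/R,\ 64/R\}\ge2/R$ to $P(8R^{-1/2})$. Hence $\varepsilon^\star\le8R^{-1/2}$ for all $\delta$ and $c_d$.

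Put $M=8J^{1/3}$. If $M\rho>R^{-1/2}$, this already gives $\varepsilon^\star\le8M\rho$. Otherwise (8) applies. Set $\varepsilon=M\rho$ and $m=\rho\sqrt T\ge1$. We show that $P(\varepsilon)\ge1$.

*Case $m^2\ge M$.* Some level $\lambda$ lies in $(\varepsilon/2,\varepsilon]$. There (8) gives $\zeta(\lambda)^2\le8R\rho^2/M$. Each round at this level contributes at least
$$\frac{\min\{M^2m^2,\ M^3\}}{8R}=\frac{M^3}{8R}.$$
So $P(\varepsilon)\ge M^3/(32J)\ge1$.

*Case $m^2<M$.* At the frozen level $\lambda=\rho/m$, (8) gives $\zeta(\lambda)\le2m\rho\sqrt R$. Each frozen round contributes at least
$$\frac{\min\{Mm,\ M^2/m^2\}}{4R}\ge\frac M{4R}.$$
So $P(\varepsilon)\ge M/8\ge1$.

In all cases $\varepsilon^\star\le8M\rho=64J^{1/3}\rho$. ∎
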